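# A SHORT PROOF OF THE EXACTNESS OF THE DI PILLO–GRIPPO AUGMENTED LAGRANGIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Pillo and Grippo proved that, under a rank condition and the second order sufficiency condition, a solution of an equality constrained problem and its multiplier form a strict local minimum point of their augmented Lagrangian for all large penalty coefficients. We derive this from one inequality: near the solution, the augmented Lagrangian is bounded below by the objective function at a nearby feasible point. The proof does not differentiate the augmented Lagrangian and uses no lemma on pairs of quadratic forms. Under the same rank condition, it applies to every strict local solution, with twice continuously differentiable data and a continuous weighting matrix. The global theorem for a unique interior solution on a compact set, and the theorem for quadratic programs, follow in a few lines.

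## 1. Introduction.

A long-standing way of treating the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0$$

is to replace it by smooth unconstrained problems. The multiplier method of Hestenes [1] and Powell [2] uses a sequence of them. Di Pillo and Grippo [3] showed that one is enough if the multiplier is treated as a variable in the function

$$S(x,\lambda;c)=L(x,\lambda)+c\|g(x)\|^2+\|M(x)\nabla_xL(x,\lambda)\|^2,$$

where $L$ is the Lagrangian and $M(x)$ is a weighting matrix.

Their main result [3, Theorem 1] concerns a solution $\bar x$, with multiplier $\bar\lambda$, at which $M[\partial g/\partial x]^T$ has full column rank and the second order sufficiency condition holds. It states that $(\bar x,\bar\lambda)$ is an isolated local minimum point of $S$ for all large $c$. Its global form is [3, Theorem 5].

We know of three earlier ways of proving such results. The original one computes the gradient of $S$ and the three blocks of its Hessian, regroups the Hessian into two quadratic forms, and quotes a lemma of Finsler type. See also Bertsekas [4], [5], who relates $S$ to Fletcher's penalty function. A second way, used by Dolgopolik [6] for semidefinite constraints, applies a second order expansion of the augmented Lagrangian to a normalized sequence of primal-dual points. A third, developed for related functions in [7], [8], estimates the gradient of the augmented Lagrangian to show that its minimum points are feasible. It gives global exactness from constraint qualifications, without second order conditions. All three differentiate the penalty on $\nabla_xL$.

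In this paper we use only the value of that penalty. We move from $x$ to a feasible point $y$ *along the rows of $M(x)$*, so that $y=x+M(x)^Tz$ with $\|z\|=O(\|g(x)\|)$. Taylor's formula for the ordinary Lagrangian then reads

$$f(y)=L(y,\lambda)=L(x,\lambda)+[M(x)\nabla_xL(x,\lambda),z]+O(\|z\|^2).$$

The two penalty terms in $S$ absorb the last two terms. Hence $S(x,\lambda;c)\ge f(y)\ge f(\bar x)$ for large $c$, and only the case of equality remains to be examined.

Comparison with a nearby feasible point is a standard device for nonsmooth exact penalties; see Burke [9]. The closest smooth analogue known to us is due to Xiao, Liu and Toh [10, § 3.2.2], for a different function that contains no multiplier. The bound on $z$ is a form of Lyusternik's classical estimate, and we prove it by a finite dimensional version of Ioffe's minimization argument [11]. What we have not found in earlier work is the choice of the rows of $M(x)$ as the directions of the step, and the resulting inequality (4). No result of the cited papers is assumed below.

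## 2. Problem formulation.

Let $f\colon R^n\to R$ and $g\colon R^n\to R^m$ be twice continuously differentiable.

*Problem* P.

$$\text{minimize } f(x),\quad x\in R^n,\qquad\text{subject to } g(x)=0 .$$

We write $[\cdot,\cdot]$ for the Euclidean scalar product and put $L(x,\lambda)=f(x)+[\lambda,g(x)]$. Let $M(x)$ be a continuous $(p\times n)$ matrix, $p\ge m$, and set

$$B(x)=\frac{\partial g(x)}{\partial x},\qquad A(x)=M(x)B(x)^T,$$

$$r(x,\lambda)=M(x)\nabla_xL(x,\lambda)=M(x)\nabla f(x)+A(x)\lambda .$$

In this notation

$$S(x,\lambda;c)=L(x,\lambda)+c\|g(x)\|^2+\|r(x,\lambda)\|^2. \tag{1}$$

A pair $(\bar x,\bar\lambda)$ is a stationary point of $L$ when $g(\bar x)=0$ and $\nabla_xL(\bar x,\bar\lambda)=0$. For such a pair,

$$S(\bar x,\bar\lambda;c)=f(\bar x),\qquad r(\bar x,\lambda)=A(\bar x)(\lambda-\bar\lambda). \tag{2}$$

## 3. Preliminary results.

We first construct the step to the feasible set.

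**LEMMA 1.** *Let $g(\bar x)=0$ and let $A(\bar x)$ have rank $m$. There is a $K>0$ such that, for every $x$ near $\bar x$, some $z\in R^p$ satisfies*

$$y=x+M(x)^Tz,\qquad g(y)=0,\qquad \|z\|\le K\|g(x)\|. \tag{3}$$

*In particular, $y\to\bar x$ as $x\to\bar x$.*

*Proof.* By the rank condition and continuity, there is a $K$ such that $K\|M(x)B(y)^Te\|>1$ for all unit vectors $e\in R^m$ and all $x,y$ near $\bar x$. Given $x$, let $z$ minimize the continuous coercive function

$$\varphi(z)=K\|g(x+M(x)^Tz)\|+\|z\|,$$

and put $y=x+M(x)^Tz$. Then $\|z\|\le\varphi(0)=K\|g(x)\|$, so $y\to\bar x$ as $x\to\bar x$.

Suppose that $x$ is near $\bar x$ and $g(y)\ne0$. The first term of $\varphi$ then has at $z$ the gradient $KM(x)B(y)^Tg(y)/\|g(y)\|$, whose norm exceeds $1$. The second term has Lipschitz constant $1$. A short step against this gradient therefore decreases $\varphi$, which is impossible. □

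The next inequality is the basis of the paper.

**PROPOSITION 1.** *Under the assumptions of Lemma 1, let $\Lambda\subset R^m$ be bounded. There is a $c^*>0$ such that, for all $x$ in a neighborhood of $\bar x$, all $\lambda\in\Lambda$ and all $c\ge c^*$, the feasible point $y$ in (3) satisfies*

$$S(x,\lambda;c)\ \ge\ f(y)+\|g(x)\|^2+\tfrac12\|r(x,\lambda)\|^2. \tag{4}$$

*Proof.* Write $r=r(x,\lambda)$ and note that $[\nabla_xL(x,\lambda),y-x]=[r,z]$. The matrices $M$ and $\nabla_x^2L$ are bounded near $\bar x$, uniformly for $\lambda\in\Lambda$. Hence Taylor's formula gives a constant $C\ge 0$ such that

$$\begin{aligned}f(y)=L(y,\lambda)&\le L(x,\lambda)+[r,z]+C\|z\|^2\\&\le L(x,\lambda)+\tfrac12\|r\|^2+(C+\tfrac12)K^2\|g(x)\|^2 .\end{aligned}$$

By (1), we may take $c^*=1+(C+\tfrac12)K^2$. □

## 4. Local optimality results.

We can now prove the main theorem.

**THEOREM 1.** *Suppose that $(\bar x,\bar\lambda)$ is a stationary point of $L$ such that*

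(i) *$A(\bar x)$ has rank $m$;*

(ii) *$\bar x$ is a strict local minimum point of Problem* P.

*For every bounded set $\Lambda$ containing $\bar\lambda$, there are an open neighborhood $U$ of $\bar x$ and a $c^*>0$ such that, for all $c\ge c^*$,*

$$S(x,\lambda;c)>S(\bar x,\bar\lambda;c)\qquad\forall\,(x,\lambda)\in U\times\Lambda,\quad(x,\lambda)\ne(\bar x,\bar\lambda).$$

*In particular, $(\bar x,\bar\lambda)$ is a strict local minimum point of $S$ for all large $c$.*

*Proof.* Take $c^*$ from Proposition 1. Since $y$ is feasible and tends to $\bar x$ with $x$, we can choose $U$ so that, for $x\in U$, (4) holds and $f(y)>f(\bar x)$ unless $y=\bar x$.

Let $(x,\lambda)\in U\times\Lambda$ satisfy $S(x,\lambda;c)\le f(\bar x)$. Then (4) forces $y=\bar x$, $g(x)=0$ and $r(x,\lambda)=0$. By (3), $x=y=\bar x$. By (2) and (i), $\lambda=\bar\lambda$. □

In [3, Theorem 1], the place of (ii) is taken by the second order sufficiency condition

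$$[d,\nabla_x^2L(\bar x,\bar\lambda)d]>0\qquad\forall\, d\ne0:\ B(\bar x)d=0. \tag{5}$$

That (5) implies (ii) is a textbook fact about Problem P alone (see, e.g., [12]). We include the usual proof.

**LEMMA 2.** *If a stationary point $(\bar x,\bar\lambda)$ of $L$ satisfies (5), there is an $\alpha>0$ such that $f(y)\ge f(\bar x)+\alpha\|y-\bar x\|^2$ for all feasible $y$ near $\bar x$.*

*Proof.* Otherwise there are feasible points $y_k=\bar x+t_kd_k$ with $t_k\downarrow0$, $\|d_k\|=1$, $d_k\to d$ and

$$L(y_k,\bar\lambda)-L(\bar x,\bar\lambda)=f(y_k)-f(\bar x)<t_k^2/k .$$

Dividing by $t_k^2$ and passing to the limit gives $[d,\nabla_x^2L(\bar x,\bar\lambda)d]\le0$. Similarly, $g(y_k)/t_k=0$ gives $B(\bar x)d=0$. This contradicts (5). □

This completes the proof of [3, Theorem 1], where "isolated" is used in the sense of "strict". The original proof also shows that the Hessian of $S$ is positive definite. That conclusion, too, can be read from (4).

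**COROLLARY 1.** *Suppose that a stationary point $(\bar x,\bar\lambda)$ of $L$ satisfies (5) and that $A(\bar x)$ has rank $m$. There are $\beta,c^*>0$ such that, for $(x,\lambda)$ near $(\bar x,\bar\lambda)$ and $c\ge c^*$,*

$$S(x,\lambda;c)\ge S(\bar x,\bar\lambda;c)+\beta\left(\|x-\bar x\|^2+\|\lambda-\bar\lambda\|^2\right). \tag{6}$$

*If $f,g$ are of class $C^3$ and $M$ is of class $C^2$, as in [3], then for $c\ge c^*$ the Hessian $\nabla^2S(\bar x,\bar\lambda;c)$ is positive definite, so $(\bar x,\bar\lambda)$ is isolated among the stationary points of $S$.*

*Proof.* By (3), $\|x-\bar x\|\le\|y-\bar x\|+O(\|g(x)\|)$. By the choice of $K$ in Lemma 1,

$$\|\lambda-\bar\lambda\|\le K\|r(x,\lambda)-r(x,\bar\lambda)\|\le K\|r(x,\lambda)\|+O(\|x-\bar x\|).$$

Thus both distances are $O(\|y-\bar x\|+\|g(x)\|+\|r(x,\lambda)\|)$, and (6) follows from (4) and Lemma 2. When $S$ is of class $C^2$, (6) shows that the eigenvalues of its Hessian at $(\bar x,\bar\lambda)$ are at least $2\beta$. □

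For completeness we add the converse [3, Theorem 4], which is not used elsewhere in this paper. Here the argument is that of [3], with a scalar identity in place of a matrix equation.

**THEOREM 2.** *Let $p=m$ and let $M$ be continuously differentiable. Let $X\times\Lambda\subset R^n\times R^m$ be compact, with $A(x)$ nonsingular on $X$. For all large $c$, every unconstrained local minimum point $(\bar x,\bar\lambda)$ of $S$ lying in $X\times\Lambda$ is a stationary point of $L$, and $\bar x$ is a local minimum point of Problem* P.

*Proof.* Put $D=\partial r/\partial x$. At $(\bar x,\bar\lambda)$ the gradient of $S$ vanishes:

$$g+2A^Tr=0,\qquad \nabla_xL+2cB^Tg+2D^Tr=0. \tag{7}$$

Take the scalar product of the second equation with $M^Tr$ and use the first. This gives

$$c\|g\|^2=\|r\|^2+2[D^Tr,M^Tr].$$

Since $r=-\tfrac12(A^T)^{-1}g$, the right side is at most $C'\|g\|^2$, where $C'$ is independent of $c$ and of the point of $X\times\Lambda$. For $c>C'$ we obtain $g=0$, then $r=0$, and then $\nabla_xL=0$ from (7).

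The function $\lambda(x)=-A(x)^{-1}M(x)\nabla f(x)$ is continuous near $\bar x$, makes $r$ vanish, and equals $\bar\lambda$ at $\bar x$. For feasible $x$ near $\bar x$ we therefore have

$$f(x)=S(x,\lambda(x);c)\ge S(\bar x,\bar\lambda;c)=f(\bar x).\qquad\square$$

## 5. Choice of $M(x)$.

Lemma 1 gives the weighting matrix a geometric meaning: its rows are the directions along which feasibility is restored. Let $B(\bar x)$ have rank $m$ and let $\mu>0$. Three choices proposed in [3] can then be described as follows:

(a) $M(x)=\mu B(x)$ restores feasibility along the constraint gradients;

(b) $M(x)=\mu[I_m\mid 0]$ restores it by changing only the first $m$ variables, provided the first $m$ columns of $B(\bar x)$ are independent;

(c) $M(x)=\mu I$ allows every direction.

Theorem 1 covers all three. Its rank condition is also necessary for a strict minimum. Indeed, if $A(\bar x)v=0$ with $v\neq0$, then $S(\bar x,\bar\lambda+tv;c)$ is constant in $t$ by (2).

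## 6. Global optimality results.

The next statement contains [3, Theorem 5]. It uses neither (5) nor Lemma 2.

**THEOREM 3.** *Suppose that $(\bar x,\bar\lambda)$ is a stationary point of $L$ such that*

(i) *$A(\bar x)$ has rank $m$;*

(ii) *$\bar x$ is interior to a compact set $X$, and $f(x)>f(\bar x)$ for every other feasible $x\in X$.*

*Let $\Lambda$ be a bounded set containing $\bar\lambda$. For all large $c$, the pair $(\bar x,\bar\lambda)$ is the only global minimum point of $S$ on $X\times\Lambda$.*

*Proof.* Theorem 1 gives the required strict inequality on $U\times\Lambda$, for an open neighborhood $U$ of $\bar x$. Let $\|\lambda\|\le\rho$ on $\Lambda$. The open sets

$$G_k=\{x:\ f(x)-\rho\|g(x)\|+k\|g(x)\|^2>f(\bar x)\}$$

increase with $k$. By (ii) they cover the compact set $X\setminus U$, so one of them, say $G_k$, contains it. For $c\ge k$ we then have $S>f(\bar x)$ on $(X\setminus U)\times\Lambda$. □

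We finally recover [3, Theorem 8].

*Problem* QP.

$$\text{minimize } [x,Qx]+[a,x]\qquad\text{subject to } Bx=b,$$

where $B$ has rank $m$ and $[x,Qx]>0$ for all $x\ne0$ with $Bx=0$.

This problem has a unique solution $\bar x$ and a unique multiplier $\bar\lambda$.

**THEOREM 4.** *In Problem* QP, *let $M$ be constant with $MB^T$ of rank $m$. For all large $c$, $S$ is a quadratic function with positive definite Hessian, and $(\bar x,\bar\lambda)$ is its only minimum point on $R^n\times R^m$.*

*Proof.* The function $S$ is a polynomial of degree at most two in $(x,\lambda)$. By Theorem 1 it has a strict local minimum at $(\bar x,\bar\lambda)$ for large $c$. Such a polynomial has a positive definite Hessian, so the minimum is global and unique. □

## 7. An example.

The following problem shows that the proof is not a restatement of the Hessian argument.

Minimize $f(x)=x_1^4+x_1x_2$ subject to $x_2=0$, and take $M=[0\ \ 1]$.

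The solution is $\bar x=0$, with $\bar\lambda=0$, and condition (5) fails. Here $z=-x_2$, $y=(x_1,0)$ and $r=x_1+\lambda$, so that

$$S(x,\lambda;c)=x_1^4+rx_2+cx_2^2+r^2=f(y)+\left(r+\tfrac12x_2\right)^2+\left(c-\tfrac14\right)x_2^2 .$$

For $c>\tfrac14$ the origin is the only minimum point of $S$, although the Hessian of $S$ is singular there. By contrast, the Hestenes–Powell function $L(x,\bar\lambda)+cx_2^2$ has an indefinite Hessian at $\bar x$ for every $c$, and so never has a local minimum there.

## 8. Concluding remarks.

Inequality (4) accounts for both penalty terms in $S$. Along the step back to the feasible set, the first order change of the Lagrangian is $[r,z]$. The term $\|r\|^2$ controls its first factor, while $c\|g\|^2$ controls the second factor and the Taylor remainder. The second order condition is needed only to turn strict minimality into quadratic growth. As in [3], the global statement for nonlinear problems is confined to bounded sets, because $S$ need not be bounded below on the whole space.
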